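# Confidence Transfer and Transfinite Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence transfer is the family of possibilistic conditioning rules axiomatized by Hsia. It contains the minimum rule, Yager's rule and Dempster's rule. We ask which members of the family are insensitive to the order in which evidence arrives. Assuming neither continuity nor a t-norm, we show that they are exactly those that become Spohn's ordinal conditionalization when degrees of surprise are relabeled by generalized Cantor normal forms. Transfinite, non-commutative ranks thus arise from axioms about real numbers. We then classify the order-insensitive rules under which every causal net can be realized. Up to a change of scale there are continuum many, each determined by the order type of its "levels", and only Dempster's supports belief independence. Inference on singly connected nets takes polynomial time if there are finitely many levels, and is coNP-hard otherwise.

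## 1 INTRODUCTION

Let $\Theta$ be a finite set of worlds. A *possibility distribution* is a function $\pi:\Theta\to[0,1]$ with maximum 1. It gives a proposition $A\subseteq\Theta$ the possibility $\Pi(A)=\max_{w\in A}\pi(w)$, with $\Pi(\varnothing)=0$, and the *degree of surprise* $\sigma(A)=1-\Pi(A)$. A proposition is *believed* when its negation has positive surprise.

On learning $A$, we must raise the possibilities inside $A$ until the largest is 1. Hsia [94] derived from expectation-based inference the requirement that no gap between two of these possibilities should shrink in the process. The rules that meet it are the *confidence transfers*. He went on to select Dempster's rule by a test of belief independence, and used it to specify and propagate possibilities in causal nets.

Confidence transfer constrains a single update, whereas a reasoner usually receives several pieces of evidence. Suppose that three worlds have possibilities $0.1$, $0.2$ and $0.4$, and that we use the rule which spreads the normalization constant evenly over the gaps. If we learn that one of the three is actual, and then that the middle one is not, the first world ends with possibility $0.3$. In the opposite order it ends with $0.4$. This suggests two questions. Which confidence transfers are free of this defect? And which of those can be used in causal nets?

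The first question has some unexpected answers. Write degrees of surprise in binary, avoiding expansions that end in all 1's. To condition a world of surprise $x$ on evidence of surprise $a$, delete from $x$ the 1's in the initial block of digits that it shares with $a$. For instance, $x=0.1011$ and $a=0.1001$ give $0.011$. We shall see that this *digit rule* is a confidence transfer, ignores the order of evidence, and realizes every causal net. Yet it does not come from any t-norm.

In this paper we show that one mechanism accounts for all such rules. Spohn [88] grades disbelief by ordinals, and conditions by subtracting on the left. We prove that every order-insensitive confidence transfer is Spohn's rule, provided that ordinals are allowed real exponents, real coefficients and infinite expansions (Theorem 3.5). We then classify the rules that realize all causal nets (Theorem 4.1), and determine when they admit efficient inference (Theorem 5.1).

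Most earlier treatments of possibilistic conditioning start from the equation of Hisdal [78] with a t-norm, that is, with an operation already assumed commutative and associative [Fonck 94; de Cooman 97; Vejnarová 99]. Continuous t-norms are described by the theorem of Mostert and Shields [57] and Ling [65]. Other authors axiomatize one particular rule. Benferhat and Kreinovich [16] obtain the minimum rule from invariance under rescaling, and Houssineau and Chérief-Abdellatif [26] obtain the product update from axioms in which normalization is by division. Young [88] derives a real-valued subtraction formula for continuous taxation rules. Spohn's *finite* ranks are well known to match Dempster's rule [Dubois and Prade 90]. His transfinite ranks have stood apart: Weydert [94], for example, notes that their non-commutativity places them outside his general framework. Here they are a conclusion, not an assumption.

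There is also related work in algebra. Our condition (S3) below is the equation of the L-algebras of Rump [08], whose finite totally ordered instances were determined by Dietzel, Menchón and Vendramin [22]. When subtraction can always be undone, one obtains the "holoids" of Brungs and Törner [87, 89]. Those of rank one embed in the reals, the right noetherian ones are semigroups of ordinals, and there is a structure theory in finite rank. We assume no finiteness or chain condition, and in Theorem 3.5 no addition. Our representation is modeled on that of Hahn [07], and Lemma 3.2 adapts the counting argument of Hölder [01]. The new ingredient is that Hsia's requirement on gaps supplies all the finiteness needed. Without it the representation fails.

Section 2 reduces an order-insensitive rule to a binary operation, and Section 3 represents that operation by ranks. Section 4 treats modular specification and belief independence. Section 5 treats propagation, and Section 6 concludes.

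## 2 CONFIDENCE TRANSFER AND THE ORDER OF EVIDENCE

Assume that $\Theta$ has at least four worlds. A *conditioning rule* assigns a possibility distribution $\pi_A=\pi(\cdot\mid A)$ to every $\pi$ and every $A$ with $\Pi(A)>0$. It may depend in any way on the whole of $\pi$ and on the names of the worlds. It is a *confidence transfer* if it satisfies the following.

**(CT)** If $\Pi(A\cap B)\le\Pi(A\cap C)$, then $\Pi(C\mid A)-\Pi(B\mid A)\ge\Pi(A\cap C)-\Pi(A\cap B)$.

This is Hsia's axiom (D2), written for possibilities. His (D1) is part of our definition of a rule, and his (D3) follows by taking $C=\Theta$. In terms of worlds, (CT) says three things:

- Impossible worlds and worlds outside $A$ get possibility 0.
- No world of $A$ loses possibility.
- If $v,w\in A$ and $\pi(w)\le\pi(v)$, then $\pi_A(v)-\pi_A(w)\ge\pi(v)-\pi(w)$.

In particular, ties are preserved. Moreover, if $\Pi(A)=1$, then conditioning merely *restricts* $\pi$, leaving it unchanged on $A$.

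We call a rule *order-insensitive* if $(\pi_A)_B=(\pi_B)_A$ whenever $\Pi(A\cap B)>0$.

A *subtraction* is an operation $x\ominus a$, defined for $0\le a\le x<1$, such that for all $a\le x\le y$:

**(S1)** $a\ominus a=0$ and $0\le x\ominus a\le x$;

**(S2)** $(y\ominus a)-(x\ominus a)\ge y-x$;

**(S3)** $(y\ominus a)\ominus(x\ominus a)=y\ominus x$.

**Lemma 2.1.** Every order-insensitive confidence transfer has the form
$$\sigma(w\mid A)=\sigma(w)\ominus\sigma(A)\qquad(w\in A,\ \pi(w)>0)\tag{I}$$
for a unique subtraction. Conversely, every subtraction defines such a rule on every $\Theta$.

**Proof:** If $B\subseteq A$, then $(\pi_A)_B=(\pi_B)_A=\pi_B$.

Fix distinct worlds $v,w$ and numbers $a\le x<1$, and consider the priors with $\sigma(v)=a$ and $\sigma(w)=x$. We claim that they all give the same value of $\sigma(w\mid\{v,w\})$. If $a=0$, the value is $x$. Otherwise some third world $u$ has $\sigma(u)=0$. Conditioning first on $\{u,v,w\}$ only restricts the prior, and does not alter the result. Hence two priors that share such a world $u$ give the same value. For any two choices $u,u'$ there is a prior with $\sigma(u)=\sigma(u')=0$, so the claim follows. Call the value $f_{vw}(x,a)$.

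Now let $v$ be a most possible world of an arbitrary $A$, and let $w\ne v$ be a possible world of $A$. Since $\pi_A(v)=1$, conditioning $\pi_A$ on $\{v,w\}$ only restricts it. So $\sigma(w\mid A)=f_{vw}(\sigma(w),\sigma(A))$.

Let $A$ consist of three worlds, and give a fourth world possibility 1. The surprises $(a,x,x)$ on $A$ show that $f_{vw}=f_{vw'}$, and the surprises $(a,a,x)$ show that $f_{vw}=f_{v'w}$. Thus all the $f_{vw}$ are one operation $\ominus$. Conditions (S1) and (S2) restate (CT). For (S3), take the surprises $(a,x,y)$, and condition first on $A$ and then on its last two worlds.

Conversely, (S1) and (S2) give (CT). They also give $\sigma(B\mid A)=\sigma(A\cap B)\ominus\sigma(A)$, so (S3) yields $(\pi_A)_B=\pi_{A\cap B}$. □

For $x>a$, the minimum rule has $x\ominus a=x$, Yager's rule has $x\ominus a=x-a$, and Dempster's rule has $x\ominus a=(x-a)/(1-a)$. From now on we identify a rule with its subtraction.

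## 3 A REPRESENTATION BY TRANSFINITE RANKS

A *rank* is a formal sum $p=\sum_\gamma\omega^\gamma p_\gamma$ with real exponents $\gamma$ and real coefficients $p_\gamma\ge0$. We require every non-empty set of exponents with non-zero coefficients to have a largest member. The largest of all is $\deg p$, and $\deg0=-\infty$. Ranks are ordered by the coefficient at the largest exponent where they differ. They are added as ordinals are:
$$(p+q)_\gamma=\begin{cases}p_\gamma+q_\gamma&\text{if }\gamma\ge\deg q,\\ q_\gamma&\text{if }\gamma<\deg q.\end{cases}\tag{II}$$
Thus $1+\omega=\omega<\omega+1$. It is immediate from (II) that addition is associative, that $q\le p+q$, and that $q\mapsto p+q$ is an increasing bijection onto the ranks $\ge p$. The inverse of this bijection is Spohn's left subtraction.

We seek a strictly increasing map $\kappa$ from $[0,1)$ to ranks such that
$$\kappa(x)=\kappa(a)+\kappa(x\ominus a).\tag{III}$$
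For Yager's rule we can take $\kappa(x)=x$, and for Dempster's rule $\kappa(x)=-\log(1-x)$. For the minimum rule we can take $\kappa(0)=0$ and $\kappa(x)=\omega^x$ for $x>0$.

Fix an arbitrary subtraction. We shall use three elementary facts.

(a) By (S1) and (S2), $x\ominus0=x$, and $x\ominus a$ is strictly increasing in $x$.

(b) If $a\le b\le x$, then $x\ominus b=(x\ominus a)\ominus(b\ominus a)\le x\ominus a$.

(c) If $a\le x$, any sequence of subtractions that can be applied to $a$ can also be applied to $x$. By (S2) and (S3), the results $a'\le x'$ satisfy $x'-a'\ge x-a$ and $x'\ominus a'=x\ominus a$.

We write $x=a\oplus z$ to mean that $a\le x$ and $x\ominus a=z$. Given $a$ and $z$, there is at most one such $x$. For $e>0$, let $N_e(x)\in\{0,1,\dots,\infty\}$ be the number of times that $e$ can be subtracted in succession from $x$. By (a) and (b), $N_e(x)$ is non-decreasing in $x$ and non-increasing in $e$.

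Our first step is to find the exponents.

**Lemma 3.1.** There is a non-decreasing function $\deg:(0,1)\to\mathbb R$ such that, for $0<a\le x$, the following are equivalent: (i) $x\ominus a=x$; (ii) $N_a(x)=\infty$; (iii) $\deg a<\deg x$.

**Proof:** Clearly (i) implies (ii). Suppose (ii), and let $x=x_0\ge x_1\ge\cdots$ be the successive results. By (S2), $x_n-x_{n+1}\ge x_0-x_1$ for every $n$. The sequence is bounded below, so $x_0=x_1$, which is (i).

Write $a\ll x$ when (i) and (ii) hold. For $0<a\le y\le z$, we claim that $a\ll z$ if and only if $a\ll y$ or $y\ll z$. The "if" part is the monotonicity of $N$. For the converse, suppose that $a\ll z$ and $N_a(y)$ is finite. Subtract $a$ from both $y$ and $z$ until $y$ has become some $y'<a$. This leaves $z$ unchanged. By (c) and (b),
$$z\ominus y=z\ominus y'\ge z\ominus a=z,$$
so $y\ll z$.

It follows that "neither $x\ll y$ nor $y\ll x$" is an equivalence relation whose classes are intervals. Let $\deg x$ be the midpoint of the class of $x$. □

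We call these classes *levels*, and identify a level with its degree. Put $\deg0=-\infty$. If $x=a\oplus z$, then $a,z\le x$, and either $\deg a=\deg x$ or $z=x$. Hence
$$\deg(a\oplus z)=\max(\deg a,\deg z).$$

Next we measure each level. A *residual* of $x$ is a number obtained from $x$ by finitely many subtractions. The set $R(x)$ of residuals lies in $[0,x]$ and contains $0$ and $x$.

**Lemma 3.2.** Let $L$ be the level of degree $\gamma$. There is a non-decreasing function $r_\gamma:\{x:\deg x\le\gamma\}\to[0,\infty)$, positive exactly on $L$, such that
$$r_\gamma(a\oplus z)=r_\gamma(a)+r_\gamma(z)$$
whenever $a\oplus z$ exists and has degree at most $\gamma$. Moreover, either $r_\gamma$ is integer-valued, or all non-zero residuals of members of $L$ lie in $L$.

**Proof:** We consider only numbers of degree at most $\gamma$. For $e\in L$, the function $N_e$ is finite on them, and is zero outside $L$.

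Let $x=a\oplus z$, and subtract $e$ exactly $N_e(a)$ times from both $a$ and $x$. We obtain $a'<e$ and $x'=a'\oplus z$, with $N_e(x)=N_e(a)+N_e(x')$. We have $z\le x'$. If $x'\ge e$, then also $x'\ominus e\le z$ by (b). Therefore
$$N_e(a)+N_e(z)\le N_e(x)\le N_e(a)+N_e(z)+1.\tag{IV}$$
Let $N(x)=\sup_{e\in L}N_e(x)$.

*Case 1: $N$ is finite everywhere.* We take $r_\gamma=N$, and only additivity needs proof. Choose $e$ so small that it attains $N(a)$, $N(z)$ and $N(x)$. If $a'$ were in $L$, then subtracting $a'$ from $a$ a total of $N_e(a)$ times would leave at least $a'$. This would give $N_{a'}(a)>N(a)$. So $a'\notin L$. If $x'\in L$, it follows that $z=x'$. If $x'\notin L$, then $N_e(x')=N_e(z)=0$. Either way, $N(x)=N(a)+N(z)$.

*Case 2: $N(u)=\infty$ for some $u\in L$.* Choose $e_n\in L$ with $N_{e_n}(u)\to\infty$. Let $r(x)\in[0,\infty]$ be the limit of $N_{e_n}(x)/N_{e_n}(u)$ along a fixed non-principal ultrafilter. Then $r$ is non-decreasing, vanishes outside $L$, and is additive by (IV). Also $r(u)=1$. For $x,y\in L$, additivity gives
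$$r(x)\le(N_y(x)+1)\,r(y).$$
Taking $y=u$, and then $x=u$, shows that $r$ is finite and positive on $L$. We take $r_\gamma=r$.

It remains to exclude $x=a\oplus z$ with $x\in L$ and $0\ne z\notin L$. In that situation $a<x$ and $r(a)=r(x)>0$. Since $r(e_n)N_{e_n}(u)\le1$, we have $r(e_n)\to0$, and so $N_{e_n}(a)\to\infty$. For $0\le j\le N_{e_n}(a)$, subtract $e_n$ exactly $j$ times from both ends of $[a,x]$. By (c), the resulting interval has length at least $x-a$. On it, $r$ has the constant value $r(a)-j\,r(e_n)$. The intervals for different $j$ are therefore disjoint, which is impossible in $[0,1)$ for large $n$. □

We shall read the rank of $x$ off its residuals. The next lemma describes them.

**Lemma 3.3.** Let $x=a\oplus z$. For every $a'\in R(a)$, the number $a'\oplus z$ exists and exceeds $a'$ by at least $x-a$. Moreover,
$$R(x)=R(z)\cup\{a'\oplus z:a'\in R(a)\}.$$

**Proof:** The first assertion and the inclusion $\supseteq$ follow from (c). The right side contains $x$, so it suffices to show that it is closed under subtraction. This is clear for $R(z)$. Let $y=a'\oplus z$ and $b\le y$. By (S3), if $b\le a'$ then $y\ominus b=(a'\ominus b)\oplus z$, and if $b>a'$ then $y\ominus b=z\ominus(b\ominus a')$. □

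**Lemma 3.4.** Let $0\ne y\in R(x)$. The residuals of $x$ above $y$ meet only finitely many levels, and $r_\gamma$ is bounded on those of degree $\gamma$.

**Proof:** We may assume $y<x$. Write $x=y_0,y_1,\dots,y_k=y$, with $y_{i-1}=a_i\oplus y_i$. Put $\varepsilon=\min_i(y_{i-1}-a_i)$, which is positive because every $y_i$ is. By repeated use of Lemma 3.3, each residual $s>y$ of $x$ has the form
$$s=a'\oplus y_i,\qquad s-a'\ge\varepsilon.$$

If $\deg s$ is not among $\deg y_1,\dots,\deg y_k$, then $\deg a'=\deg s$. The level of $s$ then has length at least $\varepsilon$, and there are at most $1/\varepsilon$ such levels.

Now let $\deg s=\gamma$, and put $c=\max\{r_\gamma(y_i):\deg y_i\le\gamma\}$. On $[a',s]$, the values of $r_\gamma$ lie between $r_\gamma(s)-c$ and $r_\gamma(s)$. If $r_\gamma(s)$ were unbounded, we could choose infinitely many of these intervals to be disjoint. But each has length at least $\varepsilon$. □

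**Theorem 3.5. (Ranks from confidence transfer)**

A confidence transfer is order-insensitive if and only if there is a strictly increasing map $\kappa$ from $[0,1)$ to ranks such that
$$\kappa(\sigma(w))=\kappa(\sigma(A))+\kappa(\sigma(w\mid A))$$
for every prior, every $A$ and every possible $w\in A$. The map can be chosen so that each $\kappa(x)$ is a finite or infinite sequence of terms
$$\omega^{\gamma_1}n_1+\omega^{\gamma_2}n_2+\cdots\qquad(\gamma_1>\gamma_2>\cdots),$$
in which every coefficient, except the last if there is one, is an integer.

**Proof:** ($\Leftarrow$) Minimizing over $w\in A\cap B$ gives $\kappa(\sigma(A\cap B))=\kappa(\sigma(A))+\kappa(\sigma(B\mid A))$. Apply the formula to $\pi$ and $A$, and then to $\pi_A$ and $B$. By associativity, the surprise $s$ of $w$ after both updates satisfies
$$\kappa(\sigma(w))=\kappa(\sigma(A\cap B))+\kappa(s).$$
This determines $s$, and is symmetric in $A$ and $B$.

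($\Rightarrow$) Take $\ominus$ from Lemma 2.1. For each level $\gamma$ define
$$\kappa(x)_\gamma=\sup\{r_\gamma(y):y\in R(x),\ \deg y\le\gamma\},$$
and let all other coefficients be 0. This coefficient is positive exactly when $R(x)$ meets level $\gamma$. By Lemma 3.4, it is finite, and only finitely many non-zero terms precede any given non-zero term. Thus $\kappa(x)$ is a rank whose terms form a sequence, and $\deg\kappa(x)=\deg x$.

Let $x=a\oplus z$, and apply Lemma 3.3. If $\gamma<\deg z$, every $a'\oplus z$ has degree above $\gamma$, so $\kappa(x)_\gamma=\kappa(z)_\gamma$.

If $\gamma\ge\deg z$, then $\kappa(z)_\gamma=r_\gamma(z)$. The number $a'\oplus z$ has degree at most $\gamma$ exactly when $a'$ does, and in that case $r_\gamma(a'\oplus z)=r_\gamma(a')+r_\gamma(z)$. Taking suprema gives $\kappa(x)_\gamma=\kappa(a)_\gamma+\kappa(z)_\gamma$.

These are the two cases of (II), so (III) holds. If $a<x$, then $\kappa(z)\ne0$, and so $\kappa(a)<\kappa(x)$.

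Finally, suppose that $\kappa(x)_\gamma$ is not an integer, and choose $y\in R(x)$ of degree $\gamma$. The second alternative of Lemma 3.2 holds, so $\kappa(y)$ is a single term. By (III), $\kappa(x)=p+\kappa(y)$ for some rank $p$. Hence $\kappa(x)$ has no term below $\gamma$. □

The theorem depends on preserving gaps, and not just on preserving the order of worlds. To see this, identify $[0,1)$ with the chain consisting of $[0,\infty)$, then a point $u$, then a copy $\{\langle s\rangle:s\in\mathbb R\}$ of the real line. Within either part, let $\ominus$ be the ordinary difference, taken as an element of $[0,\infty)$. Subtracting an element of $[0,\infty)$ from an element outside it changes nothing. Put $u\ominus u=0$ and $\langle s\rangle\ominus u=\langle s-1\rangle$.

Then (S1) and (S3) hold, and $x\ominus a$ is strictly increasing in $x$. If $\kappa$ existed, each $\kappa\langle s\rangle$ would exceed all finite multiples of $\kappa(u)$, and so would have larger degree. This would give $\kappa\langle0\rangle=\kappa(u)+\kappa\langle-1\rangle=\kappa\langle-1\rangle$, a contradiction.

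## 4 MODULAR SPECIFICATION AND BELIEF INDEPENDENCE

A *causal net* lists propositional primitives $P_1,\dots,P_n$, and gives each a set of parents among the earlier ones. For each valuation of the parents of $P_i$, a table gives possibilities of $P_i$ and $\neg P_i$ whose maximum is 1. A joint distribution *realizes* the net if
$$\Pi(l_i\mid l_1\wedge\dots\wedge l_{i-1})$$
equals the corresponding table entry whenever the condition is possible. Here $l_j$ is $P_j$ or $\neg P_j$. This is the assumption from which Hsia derives his product formula. We call an order-insensitive confidence transfer *modular* if every causal net has a realization.

A two-node net with $\sigma(P)=a$ and $\sigma(Q\mid P)=b$ requires $\sigma(P\wedge Q)=a\oplus b$. So $\oplus$ is everywhere defined for a modular rule. In that case (III) gives $\kappa(a\oplus b)=\kappa(a)+\kappa(b)$, and $\oplus$ is associative.

Conversely, suppose that $\oplus$ is everywhere defined, and let $s_i$ be the surprise in the $i$th table entry selected by a world. By induction on $n$, the unique realization is
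$$\sigma(l_1\wedge\dots\wedge l_n)=s_1\oplus\dots\oplus s_n,\tag{V}$$
the world being impossible if some $s_i=1$. The induction uses $a\oplus b\ge a=a\oplus0$ and the fact that every table row contains a surprise 0. Hence a rule is modular exactly when $\oplus$ is everywhere defined. The minimum rule and Yager's rule are not modular.

Call a non-empty set $\Gamma$ of reals *admissible* if $\{\gamma\in\Gamma:\gamma\ge\delta\}$ is well ordered for every $\delta\in\Gamma$. Such a set is countable. Let $K_\Gamma$ be the set of ranks such that

- all exponents lie in $\Gamma$;
- only finitely many terms lie above any $\delta\in\Gamma$;
- all coefficients are integers, except that the coefficient at the least element of $\Gamma$, if there is one, may be any non-negative real.

This set is closed under addition and left subtraction. A *scale* on $K_\Gamma$ is an increasing bijection $F:K_\Gamma\to[0,1)$ such that
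$$F(p+q')-F(p+q)\le F(q')-F(q)\qquad(q\le q').$$
Every scale defines a modular rule by $F(p+q)\ominus F(p)=F(q)$. Indeed, (S1) follows from $q\le p+q$, (S2) is the displayed inequality, and (S3) follows from associativity.

Two rules are *isomorphic* if an increasing bijection of $[0,1)$ carries one subtraction to the other.

**Theorem 4.1. (Classification of modular rules)**

(i) Every modular rule is given by a scale on $K_\Gamma$, for some admissible $\Gamma$.

(ii) For every admissible $\Gamma$, there is a scale on $K_\Gamma$.

(iii) Two modular rules are isomorphic if and only if their sets $\Gamma$ have the same order type. There are continuum many isomorphism types.

**Proof:** (i) Let $\Gamma$ be the set of levels, and let $K$ be the range of the map $\kappa$ constructed in Theorem 3.5. It is closed under addition. We show that, after rescaling coefficients, $K=K_\Gamma$. Then $F=\kappa^{-1}$ is a scale by (S2).

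Consider a non-empty collection of levels, all above some given level, and let $u>0$ be the infimum of their union. The level of $u$ contains $[u,u\oplus u]$, and $u\oplus u>u$. That level therefore meets the union. So it is the lowest member of the collection, and $u$ is its least element.

Thus $\Gamma$ is admissible, and each level $\gamma$ other than a lowest one has a least element $u_\gamma$. The only residuals of $u_\gamma$ are $0$ and itself. After multiplying $r_\gamma$ by a positive constant, we have $\kappa(u_\gamma)=\omega^\gamma$.

Suppose that there is a lowest level $\gamma_0$. On this level and at 0, we have $\kappa(x)=\omega^{\gamma_0}r_{\gamma_0}(x)$. The range of $r_{\gamma_0}$ is closed under sums and non-negative differences, and is order-isomorphic to a real interval. It has no least positive element, so it is dense in $[0,\infty)$. It has no gaps, so it is all of $[0,\infty)$.

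If $x$ lies in any other level $\gamma$, subtract $u_\gamma$ from it as often as possible. This gives $\kappa(x)=\omega^\gamma n+\kappa(x')$, with $n$ an integer and $\deg x'<\gamma$. Repeat with $x'$. Either the process reaches 0 or the lowest level, or the degrees form an infinite decreasing sequence. Such a sequence has no lower bound in $\Gamma$. In both cases $\kappa(x)\in K_\Gamma$.

Conversely, $K$ contains all members of $K_\Gamma$ with finitely many terms. Let $q\in K_\Gamma$ have infinitely many. Let $q^{(k)}$ be the sum of its first $k$ terms, ending at exponent $\gamma_k$. Then $q$ is the only member of $K_\Gamma$ in all the nested intervals $[q^{(k)},q^{(k)}+\omega^{\gamma_k}]$. Their endpoints lie in $K$, and the corresponding closed intervals in $[0,1)$ have a common point. So $q\in K$.

(ii) Choose $\theta_\gamma\in(0,1)$ with $\sum_{\gamma\ge\delta}\theta_\gamma<\infty$ for every $\delta\in\Gamma$. If $\Gamma$ has no least element, arrange also that $\theta_\gamma=1/2$ along a decreasing sequence with no lower bound in $\Gamma$. This is possible because only finitely many terms of that sequence lie above any $\delta$.

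Take independent random variables $Z_\gamma$ with $\Pr(Z_\gamma\ge t)=\theta_\gamma^{\,t}$. Here $Z_\gamma$ is exponential if $\gamma$ is the least element of $\Gamma$, and geometric on $\{0,1,\dots\}$ otherwise. By the Borel–Cantelli lemma, $Z=\sum\omega^\gamma Z_\gamma$ lies in $K_\Gamma$ almost surely. Its distribution has no atoms, because it has either an exponential coordinate or infinitely many coordinates with $\theta_\gamma=1/2$. We claim that $F(q)=\Pr(Z<q)$ is a scale.

Let $E\subseteq K_\Gamma$ be a measurable set of ranks of degree $\delta$, and let $p\in K_\Gamma$. By (II) and the memorylessness of the $Z_\gamma$,
$$\Pr(Z\in p+E)=\Pr(Z\in E)\prod_{\gamma\ge\delta}\theta_\gamma^{\,p_\gamma}.$$
The product lies in $(0,1]$. Splitting an interval $E$ by degrees, we see that $\Pr(Z\in p+E)\le\Pr(Z\in E)$, and that the left side is positive whenever the right side is. The inequality is the one required of a scale.

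If $q$ has degree $\delta\in\Gamma$, then
$$\Pr(Z<q)\ge\Pr(Z_\delta<q_\delta)\prod_{\gamma>\delta}(1-\theta_\gamma)>0.$$
Hence every interval $[p,p+q)$ with $q\ne0$ has positive probability. So $F$ is strictly increasing, and $F<1$.

To prove that $F$ is onto, we first note that every non-empty subset of $K_\Gamma$ has an infimum. If $\Gamma$ has a least element, this holds because $K_\Gamma$ is the lexicographic product of a well-ordered set and $[0,\infty)$. Otherwise, the truncations of ranks to exponents $\ge\delta$ are well ordered, being Cantor normal forms of ordinals. The least truncations of members of the subset are compatible as $\delta$ varies, and together they form the infimum.

Now let $0\le x<1$, and put $D=\{q:F(q)<x\}$ and $E=K_\Gamma\setminus D$. Since $F$ embeds $K_\Gamma$ in the reals, $D$ has a countable cofinal subset and $E$ has a countable coinitial subset. Countable additivity and the absence of atoms give $\Pr(Z\in D)\le x$ and $\Pr(Z\in E)\le1-x$. Both must be equalities. So $E$ is non-empty, and $F(\inf E)=x$.

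(iii) For non-zero ranks, $p+q=q$ exactly when $\deg p<\deg q$. Thus the ordered set of levels of a rule on $K_\Gamma$ is a copy of $\Gamma$, and isomorphisms preserve it. Conversely, an order isomorphism $\Gamma\to\Gamma'$ induces an isomorphism $K_\Gamma\to K_{\Gamma'}$.

There are at most continuum many countable order types. For any positive integers $n_1<n_2<\cdots$, the order type $\cdots+\omega^{n_2}+\omega^{n_1}$ is that of an admissible set. Its final segments with a least element have the ordinal types $\omega^{n_k}+\dots+\omega^{n_1}$, and these determine the sequence. □

For $\Gamma=\{0\}$, the construction in (ii) gives Dempster's rule. A well-ordered $\Gamma$ of type $\lambda$ gives a real-valued rule that contains Spohn's calculus on the ordinals below $\omega^\lambda$.

For $\Gamma=\{-1,-2,\dots\}$ and $\theta_\gamma=1/2$, the construction gives the binary expansion
$$F(\omega^{-1}n_1+\omega^{-2}n_2+\cdots)=0.\,\underbrace{1\cdots1}_{n_1}\,0\,\underbrace{1\cdots1}_{n_2}\,0\cdots.$$
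Left subtraction deletes the 1's in the common initial block, so this is the digit rule of Section 1. Its operation $\oplus$ is not commutative: $\frac14\oplus\frac12=\frac12$, whereas $\frac12\oplus\frac14=\frac58$.

We can now place Hsia's test within the classification. A rule *supports belief independence* if, for any positive marginal possibilities for two primitives, some joint distribution has these marginals and is such that learning either primitive's value leaves the other's marginal unchanged.

**Corollary 4.2.** An order-insensitive confidence transfer supports belief independence if and only if it is modular and has one level. These are exactly the rules
$$\varphi(\pi(w\mid A))=\varphi(\pi(w))-\varphi(\Pi(A))\qquad(w\in A,\ \pi(w)>0),$$
where $\varphi:(0,1]\to[0,\infty)$ is a convex decreasing bijection.

**Proof:** Take independent $P,Q$ with $\sigma(P)=a$ and $\sigma(Q)=b$. Then $\sigma(P\wedge Q)=a\oplus b=b\oplus a$. So the rule is modular and $\oplus$ is commutative, which forces $|\Gamma|=1$. A scale on $[0,\infty)$ is an increasing bijection with non-increasing increments, that is, a concave one. Let $\varphi$ be the inverse of $1-F$.

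Conversely, the change of scale $e^{-\varphi}$ turns such a rule into Dempster's. Under Dempster's rule, the product of the marginals is the required joint distribution. □

These functions $\varphi$ are the familiar generators of strict Archimedean copulas [Schweizer and Sklar 83]. Hsia left open whether Dempster's rule is the only confidence transfer that supports independence. Among order-insensitive rules it is, up to isomorphism. It is not literally the only one, as $\varphi(t)=1/t-1$ shows, unless the joint distribution is required to be the ordinary product.

## 5 PROPAGATION WITH TRANSFINITE RANKS

Fix a modular rule. We take table entries to be given as ranks with finitely many terms and rational coefficients, with $\infty$ for "impossible". Exponents are specified by their relative order. Let $e$ be a possible conjunction of literals. By (V), the rank of a world is the sum of its table entries *in the order of the nodes*. A primitive $Q$ is believed given $e$ when the least rank of a world in $Q\wedge e$ is smaller than that of a world in $\neg Q\wedge e$.

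Shenoy and Shafer [90] showed that marginals can be computed locally on a Markov tree under three conditions: combination is commutative and associative, variables can be eliminated in any order, and marginalization distributes over combination. With two or more levels, addition of ranks is not commutative. The following theorem shows how much this matters.

**Theorem 5.1. (Propagation and the number of levels)**

(i) If the rule has $k<\infty$ levels, the conditional ranks of $Q$ and $\neg Q$ in an $n$-node net can be found by $(n+1)^{k-1}$ runs of local computation on the usual Markov tree. For singly connected nets, this takes polynomial time.

(ii) If the rule has infinitely many levels, deciding whether $Q$ is believed given $e$ is coNP-hard, even for nets that are forests of depth one.

**Proof:** (i) Let $q_1,\dots,q_n$ be the table entries selected by a possible world. For each $\gamma\in\Gamma$, let $t_\gamma$ be the last $i$ with $\deg q_i>\gamma$, or 0 if there is none. By (II), the coefficient of $\omega^\gamma$ in $q_1+\dots+q_n$ is $\sum_{i\ge t_\gamma}(q_i)_\gamma$. The largest exponent has $t_\gamma=0$, so there are at most $(n+1)^{k-1}$ vectors $t$.

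Fix $t$. A world has this vector exactly when, for each $\gamma$, we have $\deg q_i\le\gamma$ for all $i>t_\gamma$, and $\deg q_{t_\gamma}>\gamma$ if $t_\gamma>0$. Each of these conditions concerns a single table. Replace the entries that violate them, or that contradict $e$, by $\infty$. In the remaining entries of table $i$, set the coefficient of $\omega^\gamma$ to 0 whenever $i<t_\gamma$.

The rank of each surviving world is now the coordinatewise sum of its modified entries. Coordinatewise addition is commutative and associative, and distributes over the lexicographic minimum. So local computation applies. Minimizing over $t$ gives the ranks of $Q\wedge e$ and $\neg Q\wedge e$. Subtracting their minimum on the left gives the conditional ranks.

(ii) Take a formula in conjunctive normal form with $m$ clauses of three literals each. Add a new primitive $Q$ to every clause. Choose levels
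$$\gamma_1>\delta_1>\gamma_2>\delta_2>\dots>\gamma_m>\delta_m.$$
List the primitives first, as roots, with rank 0 for both truth values.

A *charge* of $p$ on a literal $l$ is a new child of the primitive in $l$. The child's being true has rank $p$ when $l$ holds, and all its other table entries are 0. For $j=1,\dots,m$ in turn, append the following block of nodes:

1. charges of $\omega^{\gamma_j}$ on the negations of the four literals of clause $j$;
2. a new root, true with rank $\omega^{\delta_j}$ and false with rank 0;
3. charges of $\omega^{\gamma_j}$ on the four literals of clause $j$.

Let $e$ say that all appended nodes are true. In any world satisfying $e$, block $j$ contributes exactly four terms $\omega^{\gamma_j}$. The term $\omega^{\delta_j}$ is absorbed exactly when one of them comes after it, that is, when clause $j$ holds. Later blocks have smaller exponents and absorb nothing from this block. The rank of the world is therefore
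$$\sum_{j=1}^m\bigl(\omega^{\gamma_j}4+\omega^{\delta_j}b_j\bigr),$$
where $b_j=0$ if clause $j$ holds and $b_j=1$ otherwise.

The least rank has all $b_j=0$, and is attained with $Q$ true. It is attained with $Q$ false exactly when the original formula is satisfiable. So $Q$ is believed given $e$ exactly when that formula is unsatisfiable. □

Under the digit rule, the rank $\omega^{-i}$ is the surprise $2^{-i}$. For that rule, the hardness also holds when the tables are written as ordinary binary fractions.

## 6 CONCLUSION

Confidence transfer and Spohn's ordinal conditionalization were proposed for different reasons and on different scales. We have shown that, once the order of evidence is required to be irrelevant, the first is always an instance of the second, with suitably generalized ordinals. The minimum rule, Yager's rule and Dempster's rule are cases in which every rank has at most one term.

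The classification also separates three demands that Dempster's rule meets simultaneously. Modular specification allows any admissible set of levels. Polynomial-time inference on singly connected nets allows exactly the finite sets, unless P = NP. Belief independence allows only one level.

For modular rules, Theorem 4.1 lists all isomorphism types. For the other order-insensitive rules, Theorem 3.5 gives a representation, but we have not listed the sets of ranks that can occur as the range of $\kappa$.
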